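# On the Shortest Path Game in Cactus Graphs: A Tight Quadratic Lower Bound for Algebraic Computation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Shortest Path Game two selfish players build a walk from a source to a destination by alternately choosing, and paying for, its next edge. Darmann, Pferschy and Schauer showed that the subgame perfect equilibrium on a cactus graph with $n$ vertices can be found with $O(n)$ operations in the directed case and $O(n^2)$ operations in the undirected case.

We prove that the quadratic bound is optimal among algorithms that handle costs by arithmetic operations and comparisons. Every algebraic computation tree for the undirected problem has depth $\Omega(n^2)$, even if it is randomized and has to be correct only for integer costs of unrestricted size. No complexity assumption is needed.

For integer costs of at most $C$, where $C\ge n^2$, we show that $\Theta(n\min\{n,\log C\})$ additions, subtractions and comparisons are necessary and sufficient for deterministic algorithms. The upper bound is a new algorithm, which takes $O(n\log n)$ time for polynomially bounded costs. For unrestricted algorithms, we show that a polynomial improvement of the cubic bit complexity for $n$-bit costs would carry over to triangle detection.

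## 1 Introduction

We study the Shortest Path Game of Darmann, Pferschy and Schauer [6]. It is played on a connected undirected graph $G$ with $n$ vertices, positive edge costs and two distinct vertices $s$ and $t$. Players $A$ and $B$ alternately extend a common walk that begins in $s$, and $A$ moves first. Whoever selects an edge pays for it, and each player minimizes his own total payment. The game is over as soon as the walk reaches $t$.

Call a vertex together with the player to move a *state*. The walk contains a closed subwalk of even length exactly if some state occurs twice. The two rules of [6], which make the game finite, can thus be put as follows.

> **(R1)** After every move it must still be possible to reach $t$ without violating (R2).
>
> **(R2)** No state may occur twice.

Closed subwalks of odd length are allowed. A player can use one to hand an expensive decision over to the opponent.

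### 1.1 Solution concept

The game is solved by backward induction. As in [6], an indifferent player takes the option that is cheaper for the opponent. Remaining ties do not affect the costs and are broken by vertex numbers. The resulting walk is the *spe-path*. The associated decision problem is the following.

> **Shortest Path Game.** Given $G$, $s$, $t$, the edge costs and two bounds $C_A,C_B$, does $A$ pay at most $C_A$ and $B$ at most $C_B$ on the spe-path?

The player to move is the *decider* and the other one is the *follower*. The *value* of a position is the pair $(d,f)$ of the amounts that decider and follower still have to pay in equilibrium. Minima of pairs are lexicographic, which expresses the tie-breaking rule.

We use two standard models for lower bounds. In both, the graph is fixed and the input consists of the costs and the two bounds.

An *algebraic computation tree* applies $+,-,\times,/$ to inputs, real constants and earlier results, and branches on signs. A *randomized* tree is a probability distribution on finitely many such trees that errs with probability at most $1/3$ on every admissible input. Its depth is the largest depth of these trees.

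A *linear decision tree* branches on the signs of arbitrary affine functions of the input. This model covers the deterministic algorithms that only add, subtract and compare costs. Neither model provides rounding or access to single bits as a basic operation.

### 1.2 Related literature

It is shown in [6] that Shortest Path Game is PSPACE-complete on bipartite graphs, directed or undirected, and solvable in linear time on directed acyclic graphs. The main algorithm of that paper treats *cactus graphs*, in which every edge lies on at most one simple cycle. It uses $O(n^2)$ additions and comparisons on undirected and $O(n)$ on directed cactus graphs. We know of no earlier improvement of the quadratic bound and of no superlinear lower bound. Related games are studied in [3, 5].

Quadratic lower bounds in the above models are known for Knapsack. They are due to Dobkin and Lipton [7] for linear decision trees, to Ben-Or [2] for algebraic computation trees, and to Grigoriev and Karpinski [9] for randomized trees. Our counting arguments follow this line of work. In particular, Lemma 3 adapts the method of leading terms and gradients developed in [8, 9, 10], and the passage to integer inputs by scaling is in the spirit of Yao [12]. The search trees in our algorithm are modeled on the balanced grammars of Rytter [11].

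### 1.3 Our contribution

In Section 2 we show that the game on a cactus with $O(k+m)$ vertices runs a program of $k$ conditional additions on $m$ different inputs and tests all $m$ results. The cactus consists of one long cycle, pendant triangles and one bridge. One side of the cycle holds the program and the other holds the inputs. The players traverse the program at most once, but backward induction has to anticipate its result for every input.

Section 3 derives three lower bounds from this construction.

* Randomized algebraic computation trees need depth $\Omega(n^2)$, even for positive integer costs of unrestricted size (Theorem 4). In this model the bound of [6] is therefore optimal, and undirected cactus graphs are strictly harder than directed ones.
* For costs in $\{1,\dots,C\}$ with $C\ge n^2$, deterministic linear decision trees need depth $\Omega(n\min\{n,\log C\})$ (Theorem 5).
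* Any word RAM algorithm with running time $O(n^\gamma)$, $\gamma\ge2$, for $n$-bit costs detects triangles in $N$-vertex graphs in time $O((N\log N)^\gamma)$ (Theorem 6).

Section 4 gives an algorithm for costs in $\{1,\dots,C\}$ that uses $O(n\min\{n,\log(nC)\})$ operations (Theorem 7). It matches the second bound.

## 2 Spe-paths that evaluate programs

### 2.1 Swaps and chains

By (R2), no move can be undone by the next move, and no vertex is visited more than twice. After its second visit we call a vertex *closed*.

A *branch* at a vertex $v\neq t$ is a component of $G-v$ that contains neither $s$ nor $t$. Following [6], a *swap* in $v$ is a walk that leaves $v$ into a branch and returns to $v$. It has odd length, it is possible only at the first visit of $v$, and it closes $v$.

Suppose that a walk of odd length costs $a$ for its first decider and $b$ for the opponent, and leads to a position of value $(d,f)$. Then its value at the start is

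$$(a,b)*(d,f):=(a+f,\;b+d).$$

For an edge of cost $c$ we write $c*y$ instead of $(c,0)*y$. Repeated products are evaluated from right to left. For arbitrary reals $a,b$ let

$$\sigma_{a,b}(d,f):=\begin{cases}(a+f,\;b+d)&\text{if } d-f>a,\\ (d,f)&\text{otherwise.}\end{cases}$$

If $a,b>0$, then $\sigma_{a,b}(y)=\min\{y,(a,b)*y\}$, so this map describes an optional swap.

For $a\ge2$ and $b>0$, to *attach the swap $(a,b)$* to $v$ means to add a triangle $vv'v''$ with two new vertices, where $vv'$, $v'v''$, $v''v$ cost $1$, $b$, $a-1$. Once the triangle is entered, all moves in it are forced. In either direction it costs $a$ for the player who enters it and $b$ for the opponent.

A *chain* is a path with swaps attached to some of its inner vertices. Suppose that the players enter an unvisited chain from its first vertex, and that this vertex is closed. They cannot turn back after a swap, since they would be caught between two closed vertices. Hence, if the value on arrival at the last vertex is $y$, the value of entering the chain is $\Phi(y)$. Here $\Phi$ is the composition of the maps $y\mapsto c*y$ of the edges and $\sigma_{a,b}$ of the swaps, with the map of the last edge applied first. All these maps commute with adding the same number to both coordinates.

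### 2.2 Chains as programs

A *program* is a list of $k\ge1$ instructions

$$\textbf{if } x>\theta \textbf{ then } x:=x+p\qquad(\theta,p\in\mathbb Z)$$

acting on a single real register $x$. Let $g(x)$ denote its result on input $x$. Let $R$ be a positive integer and $I\subseteq[0,R]$. The program is *$R$-bounded on $I$* if all its constants $\theta,p$, and all register values arising from inputs in $I$, lie in $[-R,R]$.

**Lemma 1.** *Let a program with $k$ instructions be $R$-bounded on $I$, and let $E$ be a positive integer. There are a chain with $O(k)$ vertices and positive integer costs of size $O(R+E)$, and a positive integer $\lambda=O(k(R+E))$, with the following properties.*

*(a) The underlying graph depends only on $k$. Every edge of the path costs more than $E$, and some inner vertex of the path has no swap.*

*(b) $\Phi(h,\,h+E+x)=(h+\lambda+g(x),\;h+\lambda)$ for all $x\in I$ and $h\in\mathbb R$.*

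**Proof.** It suffices to treat $h=0$. For the moment we allow arbitrary translations $\tau_{\alpha,\beta}(d,f):=(d+\alpha,f+\beta)$, as well as maps $\sigma_{a,b}$ with arbitrary $a$.

An edge of cost $E+1$ followed by $\tau_{-2E-1,0}$ sends $(0,E+x)$ to $(x,0)$. We now simulate one instruction on a pair $(x,0)$. Put $D:=3R$ and $\xi:=x-\theta$, so that $|\xi|<D$ and $|p|<D$. Apply $\tau_{-\theta,0}$ to obtain $(\xi,0)$, and then the four maps in the table.

| map | result if $\xi>0$ | result if $\xi\le0$ |
|---|---|---|
| $\sigma_{0,\,D}$ | $(0,\ \xi+D)$ | unchanged |
| $\sigma_{-D,\,3D}$ | unchanged | $(-D,\ \xi+3D)$ |
| $\sigma_{-3D,\,6D}$ | $(\xi-2D,\ 6D)$ | unchanged |
| $\sigma_{-5D-p,\,7D}$ | unchanged | $(\xi-2D-p,\ 6D)$ |

The thresholds of these maps are $0,\,-D,\,-3D,\,-5D-p$. For $\xi>0$ the differences $d-f$ compared with them are $\xi,\,-\xi-D,\,-\xi-D,\,\xi-8D$. For $\xi\le0$ they are $\xi,\,\xi,\,-4D-\xi,\,-4D-\xi$. This verifies the table.

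A final translation $\tau_{2D+p+\theta,\,-6D}$ yields $(x+p,0)$ if $x>\theta$, and $(x,0)$ otherwise. After all instructions we arrive at $(g(x),0)$.

It remains to realize these maps by positive costs. Each map in the table has $a+b\ge D\ge3$, and

$$\sigma_{a,b}=\tau_{a-2,0}\circ\sigma_{2,\,a+b-2}\circ\tau_{2-a,0}.$$

The middle map belongs to the attached swap $(2,a+b-2)$. After this replacement there are $10k+1$ translations, all with $|\alpha|,|\beta|\le6D+2E+1$, and every swap lies between two of them.

Let $L:=6D+3E+2$. Replace each translation by two consecutive edges, using

$$(L+\alpha)*(L+\beta)*y=\tau_{\alpha,\beta}(y)+(L,L).$$

These edges cost more than $E$ and their common vertex has no swap. The terms $(L,L)$ commute with all maps, so (b) holds with $\lambda:=(10k+1)L$. ∎

### 2.3 One program, many inputs

**Theorem 2.** *Let a program with $k$ instructions be $R$-bounded on $I$, and let $x_1,\dots,x_m\in I$. There is an instance of Shortest Path Game on an undirected cactus with $O(k+m)$ vertices that is a "yes"-instance if and only if $g(x_j)\ge0$ for all $j$.*

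*The graph depends only on $k$ and $m$. For each $j$, one edge costs $4j+x_j$. All other costs and both bounds are positive integers of size $O(k(R+m))$ that do not depend on $x_1,\dots,x_m$.*

**Proof.** Put $E:=5m+6$, take the chain and the number $\lambda$ from Lemma 1, and put $H:=\lambda+2E+R$. The graph consists of the following parts (see Figure 1):

* the chain, leading from $s$ to a vertex $z$;
* an *input path* $s=v_0,v_1,\dots,v_{2m+2}=z$ with edges of cost $1$, where we write $u_j:=v_{2j-1}$ and $w_j:=v_{2j}$ for $1\le j\le m$;
* the swap $(H+4(m-j),\,1)$ attached to $u_j$;
* the swap $(4j,\,4j+x_j)$ attached to $w_j$;
* the swap $(4m+4,\,H+\lambda-7)$ attached to $z$;
* an edge $zt$ of cost $E$.

```
       *    *    *    *          *    *
  +---u_1--w_1--u_2--w_2-- ... -u_m--w_m---o---+
  |                                            |
  s                                          * z ----- t
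  |                                            |
  +------------- chain of Lemma 1 -------------+
```

*Figure 1: The cactus of Theorem 2. A star marks an attached swap.*

In the *default play* the players follow the input path without swapping, $A$ swaps in $z$, and $B$ moves to $t$. In this play $B$ decides in every $u_j$ and $A$ in every $w_j$. We take its costs as bounds:

$$C_A:=5m+5<E,\qquad C_B:=H+\lambda+6m.$$

The idea is that a swap in $u_j$ makes $A$ turn back and lead the play through the chain. The cheapest swap that can then be reached from $z$ is the one in $w_j$, and it feeds $x_j$ into the program. Let $d_j:=2(m+1+j)\le4m+2$.

**Claim 1.** *Suppose that the players start along the input path, the first swap is made in $u_j$, and $A$ then moves towards $s$. From this move on, $A$ pays $\lambda+d_j+j$ and $B$ pays $\lambda+d_j+j-1+g(x_j)$.*

*Proof of claim.* The way back to $s$ is forced. It costs $j$ for $A$ and $j-1$ for $B$. Then $s$ is closed, $B$ enters the chain, and the players reach $z$.

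Let $X$ be the decider on arrival in $z$ and $Y$ the opponent. Player $X$ can move to $t$ at cost $E$, swap at cost $4m+4$, or enter the input path.

Consider the last option. Since $u_j$ is closed, the players must swap in $w_j$ at the latest. After their first swap they must return to $z$, where $Y$ must move to $t$. On the way out, $X$ decides in the vertices $w_i$ and $Y$ in the vertices $u_i$. If the swap is made in $w_i$, each player pays $2(m+1-i)$ for edges of the input path. Counted from $z$, player $X$ then pays $d_i$ and $Y$ pays $d_i+E+x_i<H$.

We apply backward induction, starting in $w_j$, where the swap is forced. Player $Y$ does not swap in any $u_i$, since this alone costs at least $H$. Player $X$ does not swap in $w_i$ for $i>j$, since $d_i>d_j$. So the last option has value $(d_j,\,d_j+E+x_j)$, and $X$ chooses it because $d_j<4m+4<E$.

This value does not depend on the play inside the chain. By Lemma 1(b), the value at the second visit of $s$, where $B$ decides, is $(d_j+\lambda+g(x_j),\,d_j+\lambda)$. Adding the way back proves the claim.

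**Claim 2.** *If the players first reach $z$ along the input path, the decider swaps in $z$. If they start along the input path, make their first swap in some $u_j$ or $w_j$, and then move towards $z$, player $A$ pays at least $H$ after this swap.*

*Proof of claim.* The swap in $z$ costs its decider $4m+4$ and forces the opponent to move to $t$. Each of the other two moves costs at least $E$. Hence the value in $z$ is $(4m+4,\,H+\lambda-7+E)$.

After a swap in $u_j$ or $w_j$, the rest of the input path is a chain with a closed first vertex. We show by backward induction that on this chain the follower in $v_i$ pays at least $H$ if $i$ is even, and the decider in $v_i$ pays at least $H$ if $i$ is odd.

This holds in $z$, and an edge exchanges the two roles. The map $\sigma$ of a vertex $w_i$ never lowers the second coordinate, since it changes $(d,f)$ only if $d>f$. The map $\sigma$ of a vertex $u_i$ keeps the first coordinate at least $H$, since that swap costs its decider at least $H$. This completes the induction.

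After a first swap in $u_j$, player $A$ is the follower in $v_{2j}$. After a first swap in $w_j$, she is the decider in $v_{2j+1}$. The claim follows.

**Claim 3.** *Suppose that the players have reached $v_i$ along the input path without a swap. If $g(x_j)\ge0$ for all $j$ with $2j-1\ge i$, they complete the default play. Otherwise $A$ pays at least $E$ from $v_i$ on.*

*Proof of claim.* We use backward induction on $i$. For $i\ge2m+1$ the statement follows from Claim 2.

*Case I: $v_i=w_j$ or $v_i=s$.* Here $A$ decides. If she enters the chain in $s$, she pays more than $E$. If she swaps in $w_j$ and $B$ moves on, she pays at least $H$ by Claim 2. If she swaps and $B$ turns back, the chain has to be traversed. By Lemma 1(a) it has two consecutive edges that are paid by different players, so $A$ pays more than $E$. Thus every move except the one to $v_{i+1}$ costs $A$ at least $E$, while the default play costs her less than $E$. The statement carries over from $v_{i+1}$.

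*Case II: $v_i=u_j$.* Here $B$ decides. If he swaps, then $A$ turns back by Claims 1 and 2, because $\lambda+d_j+j<H$. She then pays more than $E$ in the chain.

If $g(x_l)<0$ for some $l>j$, both options of $B$ therefore cost $A$ at least $E$. Otherwise moving on leads to the default play, in which $B$ still pays

$$(m+2-j)+(H+\lambda-7)+E=H+\lambda+6m+1-j.$$

By Claim 1, swapping costs him

$$H+4(m-j)+\lambda+d_j+j-1+g(x_j)=H+\lambda+6m+1-j+g(x_j).$$

So $B$ swaps if $g(x_j)<0$ and moves on if $g(x_j)>0$. If $g(x_j)=0$ he moves on, since this is cheaper for $A$. This proves the claim.

The theorem is Claim 3 for $i=0$. ∎

## 3 Lower bounds for undirected cactus graphs

The first two bounds use the same program. For $k\ge2$, let $\Pi_k$ consist of the instructions

$$\textbf{if } x>2^i \textbf{ then } x:=x-2^i\qquad(i=k,k-1,\dots,2),$$

followed by "**if** $x>-1$ **then** $x:=x-3$". It has $k$ instructions and is $R$-bounded on $[0,R]$ for $R=2^{k+1}$. It reduces a positive input modulo $4$ into $(0,4]$ and subtracts $3$. The set $V_k:=\{3,7,\dots,2^{k+1}-1\}$ has $2^{k-1}$ elements, and

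$$g(v+\eta)=\eta\qquad\text{for all } v\in V_k \text{ and } -3<\eta\le1. \tag{1}$$

### 3.1 Algebraic computation trees

We use three classical results.

* **Ben-Or [2].** A subset of $\mathbb R^m$ decided by an algebraic computation tree of depth $T$ has at most $2^{O(T+m)}$ connected components.
* **Baur and Strassen [1].** If a polynomial in $m$ variables can be computed with $T$ arithmetic operations, then it can be computed together with all its first partial derivatives with $O(T+m)$ operations.
* **Poincaré–Miranda theorem.** Let $G_1,\dots,G_m$ be continuous functions on a box in $\mathbb R^m$. If each $G_j$ is positive on one and negative on the other facet orthogonal to the $j$-th axis, then they have a common zero in the box.

For deterministic trees and real costs, Ben-Or's theorem already gives a quadratic bound. By (1), the set of "yes"-inputs in $(0,R]^m$ has $2^{(k-1)m}$ components. The next lemma also covers randomization and integer inputs.

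**Lemma 3.** *Let $V$ be a set of $K$ integers. Consider a probability distribution on finitely many algebraic computation trees of depth at most $T$ with inputs $(\Lambda,x_1,\dots,x_m)$. Assume the following for all $v\in V^m$, all $\varepsilon\in(0,1)^m$ and all positive integers $\Lambda$ with $\Lambda\varepsilon\in\mathbb Z^m$.*

*(i) The input $(\Lambda,v+\varepsilon)$ is accepted with probability at least $2/3$.*

*(ii) If any single $\varepsilon_j$ in this input is replaced by $-\varepsilon_j$, it is accepted with probability at most $1/3$.*

*Then $T+m=\Omega(m\log K)$.*

**Proof.** We remove divisions by carrying numerators and denominators separately. This multiplies the depth by a constant, and each tree still has at most $3^T$ leaves. Now every test asks for the sign of a polynomial in $(\Lambda,x)$. With each leaf we associate the product of the nonzero test polynomials on its path. Let the integer $N\ge2$ exceed the degrees of all these products. For a large integer $M$ put

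$$\varepsilon_j:=M^{-N^{j-1}},\qquad\Lambda:=M^{N^m}.$$

*Leading terms.* Let $P$ be a nonzero test polynomial or one of the products, and let $v\in V^m$. Expand $P(\Lambda,v+Y)$ as a polynomial in $\Lambda$ and $Y$. At $Y=\varepsilon$, the monomial $\Lambda^iY^e$ equals $M$ to the power $iN^m-\sum_je_jN^{j-1}$. These exponents are distinct for distinct monomials.

Call the nonzero term $c\Lambda^iY^e$ with the largest exponent the *leading term* of $P$ at $v$. Leading terms are multiplicative. Moreover,

$$\frac{P(\Lambda,\ v_1+\varepsilon_1\eta_1,\dots,v_m+\varepsilon_m\eta_m)}{c\,\Lambda^i\varepsilon^e}\longrightarrow\eta^e\qquad(M\to\infty) \tag{2}$$

coefficient by coefficient, as polynomials in $\eta$. There are only finitely many pairs $(P,v)$. So we can fix $M>N$ large enough that all sign statements derived from (2) below hold simultaneously. The first of these is that replacing $\varepsilon_j$ by $-\varepsilon_j$ changes the sign of $P(\Lambda,v+\varepsilon)$ only if $e_j$ is odd.

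*Choice of a leaf.* For a given tree, call a pair $(v,j)$ *separated* if this replacement changes the leaf reached by $(\Lambda,v+\varepsilon)$. By (i) and (ii), each pair is separated with probability at least $1/3$. Fix a tree that separates at least a third of all pairs. Then at least $K^m/5$ points $v$ belong to at least $m/6$ separated pairs each.

Let $v$ be such a point, and let $F$ be the product associated with its leaf. If $(v,j)$ is separated, some factor of $F$ changes sign. Hence $Y_j$ occurs in the leading term of $F$ at $v$. So the set $J$ of all indices occurring in that term has at least $m/6$ elements.

We apply the pigeonhole principle to the leaf, then to $J$, and then to the coordinates of $v$ outside $J$. This gives a set $S$ of points that agree in all three, with

$$|S|\ \ge\ \frac{K^{|J|}}{5\cdot3^T\cdot2^m}\ \ge\ \frac{K^{m/6}}{5\cdot3^T\cdot2^m}. \tag{3}$$

*Counting components.* In $F$, substitute the value of $\Lambda$ and the common values $x_j=v_j+\varepsilon_j$ for $j\notin J$. Call the resulting polynomial $\tilde F$. Let $Z\subseteq\mathbb R^J$ be the set of common zeros of

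$$G_j:=\varepsilon_j\,\frac{\partial\tilde F}{\partial x_j}-\tilde F\qquad(j\in J).$$

Take $v\in S$, and let $c\Lambda^iY^e$ be the leading term of $F$ at $v$. Thus $e_j\ge1$ for $j\in J$. Let $B_v\subseteq\mathbb R^J$ be the box of all points with $x_j=v_j+\varepsilon_j\eta_j$ and $|\eta_j-e_j|\le1/2$. Since $M>N$, these boxes are pairwise disjoint.

By (2), with $\eta_j=1$ for $j\notin J$, the function $G_j/(c\Lambda^i\varepsilon^e)$ converges to $\eta^e(e_j/\eta_j-1)$, uniformly for $\eta$ in this range. It is therefore positive on the facet $\eta_j=e_j-1/2$ and negative on the facet $\eta_j=e_j+1/2$. So $Z$ avoids the boundary of $B_v$, and it meets $B_v$ by the Poincaré–Miranda theorem. Consequently $Z$ has at least $|S|$ connected components.

On the other hand, $\tilde F$ can be computed with $O(T)$ operations. By the theorem of Baur and Strassen, $Z$ is decided by a tree of depth $O(T+m)$. Ben-Or's theorem gives $|S|\le2^{O(T+m)}$, and (3) completes the proof. ∎

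**Theorem 4.** *For every sufficiently large $n$ there is an undirected cactus with at most $n$ vertices such that every randomized algebraic computation tree that decides Shortest Path Game on this graph, for all positive integer costs and bounds, has depth $\Omega(n^2)$.*

**Proof.** Apply Theorem 2 to $\Pi_k$ with $m=k=\Theta(n)$. Suppose that a randomized tree of depth $T$ decides the problem on the resulting graph.

On input $(\Lambda,x)$, we first compute the costs and bounds of Theorem 2 and multiply them by $\Lambda$. This takes $O(n)$ operations and does not change the answer. Then we run the given tree.

For the inputs considered in Lemma 3 with $V=V_k$, all scaled numbers are positive integers. By (1) and Theorem 2, conditions (i) and (ii) hold. Hence $T+O(n)=\Omega(m(k-1))=\Omega(n^2)$. ∎

### 3.2 Bounded integer costs

**Theorem 5.** *For every sufficiently large $n$ and every $C\ge n^2$ there is an undirected cactus with at most $n$ vertices such that every deterministic linear decision tree that decides Shortest Path Game on this graph, for all costs in $\{1,\dots,C\}$, has depth $\Omega(n\min\{n,\log C\})$.*

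**Proof.** Apply Theorem 2 to $\Pi_k$ with $m=\Theta(n)$ and $k:=\min\{m,\lfloor\frac12\log_2C\rfloor\}$. For integer inputs $x_j\in[0,2^{k+1}]$, all costs are positive integers of size $O(k(2^k+m))=O(\sqrt C\log C)$. This is at most $C$ for large $n$.

The costs are affine functions of $x$, so the vectors $x$ that reach a given leaf form a convex set. By (1), all points of $V_k^m$ are accepted.

Suppose that two distinct points $v,v'\in V_k^m$ reach the same leaf. Write $v'-v=4qu$, where $q$ is a positive integer and $u$ is an integer vector whose entries have greatest common divisor $1$. The integer point $v+2u$ lies on the segment from $v$ to $v'$ and is thus accepted. But some $u_j$ is odd. Then $v_j+2u_j\equiv1\pmod4$, and $g(v_j+2u_j)=-2$ by (1). This contradicts Theorem 2.

Hence the tree has at least $2^{(k-1)m}$ leaves, and its depth is $\Omega(km)$. ∎

### 3.3 Unrestricted algorithms

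If all costs are integers below $2^n$, the input has $O(n^2)$ bits, and $O(n^2)$ additions and comparisons amount to $O(n^3)$ bit operations. The next result limits improvements of this bound by algorithms that may inspect the bits of the costs.

**Theorem 6.** *Let $\gamma\ge2$. If a word RAM algorithm decides Shortest Path Game on undirected cactus graphs with $n$ vertices and positive integer costs below $2^n$ in time $O(n^\gamma)$, then triangles in $N$-vertex graphs can be detected in time $O((N\log N)^\gamma)$.*

**Proof.** Let $(a_{il})$ be the adjacency matrix of a graph on $\{0,\dots,N-1\}$. Let $W=2^w$ be the least power of two with $W\ge2N$. Define

$$\rho_i:=\sum_la_{il}W^l,\qquad x_j:=W^N\sum_ia_{ji}2^i+N\rho_j .$$

On integers, the test $x\ge\theta$ is the test $x>\theta-1$. So the following is a program with $k=N(w+2)$ instructions.

1. For $i=N-1,\dots,0$: if $x\ge2^iW^N$, add $\rho_i-2^iW^N$.
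2. For $l=N-1,\dots,0$:
   * if $x\ge(N+1)W^l$, subtract $W^N$;
   * then, for $r=w-1,\dots,0$: if $x\ge2^rW^l$, subtract $2^rW^l$.

On input $x_j$, Step 1 removes the leading bits $a_{ji}$ one by one and adds $\rho_i$ for every neighbor $i$ of $j$. The $N$ lowest digits in base $W$ stay below $2N$, so no carries occur. Afterwards $x<W^N$, and digit $l$ equals $Na_{jl}+\sum_ia_{ji}a_{il}$. This digit exceeds $N$ exactly if $j$ and $l$ are adjacent and have a common neighbor.

Step 2 inspects and erases the digits from the top. If it finds one exceeding $N$, the register becomes negative and never changes again. Otherwise it ends at $0$. Hence $g(x_j)<0$ if and only if $j$ lies in a triangle.

The program is $R$-bounded on these $N$ inputs for $R=2^NW^N$. Theorem 2 yields a cactus with $O(N\log N)$ vertices and costs of $O(N\log N)$ bits that is a "yes"-instance exactly if the graph has no triangle. It can be written down in time $O((N\log N)^2)$. If necessary, we add pendant vertices, which can never be entered, until all costs are below $2^n$. Then $n=O(N\log N)$, and the theorem follows. ∎

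**Remark.** Any $\gamma<3$ gives truly subcubic triangle detection. To our knowledge this has been achieved only through fast matrix multiplication, and the best combinatorial bound is $N^3/2^{\Omega(\sqrt{\log N})}$ [4]. An algorithm for the game that is nearly linear in the bit length of its input would detect triangles in nearly quadratic time.

## 4 A matching algorithm for integer costs

Let all costs lie in $\{1,\dots,C\}$, and delete the components of $G-t$ that do not contain $s$. We keep the plan of [6]. First the branches are contracted into swaps. Then the *connection strip*, the sequence of bridges and cycles between $s$ and $t$, is processed backwards.

Sections 4.1 and 4.2 recast this dynamic program in our notation. One detail differs. After a swap beyond the exit vertex of a cycle, it is the opponent who chooses between returning and completing the cycle, so we evaluate these two options together. The speed-up is in Section 4.3.

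An infeasible option has value $\infty$, which exceeds every pair and is absorbing for $*$. We write $[q]\,y$ for $y$ if $q$ is odd, and for $\infty$ if $q$ is even. A map on pairs is *rigid* if it is a translation, possibly preceded by an exchange of the coordinates. The maps $y\mapsto(a,b)*y$ are rigid, and two rigid maps can be composed in constant time.

### 4.1 Sweeps and contraction of the branches

The game that remains after a swap in $v$ does not depend on the course of the swap. Hence the decisions within the swap do not depend on the remaining game. Let $sw(v)$ be the equilibrium cost pair of the best swap in $v$, or $\infty$ if there is none.

Let $P=(v_0,\dots,v_h)$ run along a cycle of $G$, possibly with $v_0=v_h$, and let $c_i$ be the cost of $v_iv_{i+1}$. Assume that the inner vertices of $P$ are unvisited and that their neighbors outside $P$ lie in branches. If the decider in $v_0$ moves to $v_1$, exactly one of three things happens.

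1. The players reach $v_h$ without a swap. Let $X$ be the value there.
2. They reach $v_h$ after $q\ge1$ swaps. Let the value there be $Y_\pi$, where $\pi=q\bmod2$.
3. They make their first swap in $v_i$ and walk back to $v_0$ without further choices. Let $Z_i$ be the value there.

Turning back after a later swap is impossible, since it would leave the players between two closed vertices.

Let $\alpha_i$ be the value on arrival in $v_i$ if no swap has been made. Let $\beta_i^\pi$ be the value after a positive number of swaps of parity $\pi$. Then $\alpha_h=X$ and $\beta_h^\pi=Y_\pi$, and for $0<i<h$

$$\begin{aligned}
\beta_i^\pi&=\min\{c_i*\beta_{i+1}^\pi,\ \ sw(v_i)*c_i*\beta_{i+1}^{1-\pi}\},\\
\alpha_i&=\min\bigl\{c_i*\alpha_{i+1},\ \ sw(v_i)*\min\{c_i*\beta_{i+1}^1,\ c_{i-1}*\dots*c_0*Z_i\}\bigr\}.
\end{aligned}$$

The move to $v_1$ has value $\operatorname{Sweep}(P;X,Y_\pi,Z_i):=c_0*\alpha_1$. The rigid maps $y\mapsto c_{i-1}*\dots*c_0*y$ can be computed incrementally, so a sweep takes $O(h)$ time.

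We compute $sw$ from the outermost blocks inwards, with $\mathbf 0=(0,0)$. A bridge $vv'$ of cost $c$ leading into a branch at $v$ offers the pair $c*sw(v')*c*\mathbf 0$. A cycle $P$ of length $h$ leading from $v$ into a branch offers $\operatorname{Sweep}(P;[h]\mathbf 0,[h+\pi]\mathbf 0,\mathbf 0)$ for each of its two directions. The minimum of all offers is $sw(v)$. This takes $O(n)$ time in total.

### 4.2 The connection strip

Let $z$ be $s$ or a vertex shared by two consecutive blocks of the strip. We define two values.

* $M_1(z)$ is the best value at the first visit of $z$, among the moves that start a swap or enter the next block.
* $M_2(z)$ is the value at a second visit of $z$, if the next block has not yet been entered.

In both situations the players can no longer use an earlier block, since they would be cut off from $t$ by the closed vertex $z$. So these values do not depend on the earlier play. We set $M_1(t):=\mathbf 0$ and $M_2(t):=\infty$.

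Consider a block with entry $u$ and exit $z$. If it is a bridge of cost $c$, then $M_2(u)=c*M_1(z)$ and $M_1(u)=\min\{M_2(u),\,sw(u)*M_2(u)\}$.

Now let it be a cycle of length $\ell$, made of two paths $P=(v_0,\dots,v_h)$ and $Q$ from $u$ to $z$. Let $\bar Q$ be the reverse of $Q$. Suppose that the decider in $u$ enters $P$. The players can first arrive in $z$ in three ways.

*Case (i): along $P$, with $u$ closed or after a swap on $P$.* If they continue into $\bar Q$, they must turn back before $u$. The value in $z$ is

$$W:=\min\{M_1(z),\ \operatorname{Sweep}(\bar Q;\infty,\infty,M_2(z))\}.$$

*Case (ii): along $P$, without a swap and with $u$ visited once.* If the parity permits, they may now also follow $\bar Q$ up to $u$. From there they must walk along $P$ again, without any choices. With $y:=c_0*\dots*c_{h-1}*M_2(z)$, the value in $z$ is

$$W^\circ:=\min\{M_1(z),\ \operatorname{Sweep}(\bar Q;[\ell]y,[\ell+\pi]y,M_2(z))\}.$$

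*Case (iii): along $Q$, after turning back in $v_i$.* They may continue into $P$, but must turn back before the closed vertex $v_i$. The value in $z$ is

$$W_i:=\min\{M_1(z),U_i\},\qquad U_i:=\operatorname{Sweep}((v_h,\dots,v_i);\infty,\infty,M_2(z)).$$

In this case $Q$ is entered from the closed vertex $u$, so it acts as a chain with the swaps $sw(\cdot)$. If $\Phi$ is the map of this chain, the value on returning to $u$ is $\Phi(W_i)$.

Entering $P$ therefore has value $\operatorname{Sweep}(P;W,W,\infty)$ at a second visit of $u$, and value $\operatorname{Sweep}(P;W^\circ,W,\Phi(W_i))$ at the first visit. We compute both also with $P$ and $Q$ exchanged. Then $M_2(u)$ is the smaller of the two values for a second visit. The value $M_1(u)$ is the minimum of $sw(u)*M_2(u)$ and the two values for the first visit.

### 4.3 Running time

Everything above takes linear time, except for computing all $U_i$ and all $\Phi(W_i)$. Direct evaluation of these takes $O(\ell^2)$ operations per cycle, also for real costs, which is the bound of [6]. We speed up both steps.

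**The values $U_i$.** In the sweep defining $U_i$, the first swap forces a return to $z$. For $0<j<h$ with $sw(v_j)\ne\infty$, a swap in $v_j$ gives the outcome

$$o_j:=c_{h-1}*\dots*c_j*sw(v_j)*c_j*\dots*c_{h-1}*M_2(z).$$

All $o_j$ can be computed in $O(h)$ time by composing rigid maps. The decider in $v_j$ is determined by the parity of $h-j$. One player orders the outcomes lexicographically, and the other does so with the coordinates exchanged.

Let $\operatorname{next}(j)$ be the smallest $j'>j$ such that the decider in $v_{j'}$ strictly prefers $o_{j'}$ to $o_j$. Put $\operatorname{last}(j):=j$ if there is no such index, and $\operatorname{last}(j):=\operatorname{last}(\operatorname{next}(j))$ otherwise.

Backward induction for $U_i$ starts with $o_j$, where $j$ is the smallest index above $i$ that has a swap. It replaces the current outcome whenever a decider prefers his own swap. Hence $U_i=o_{\operatorname{last}(j)}$, and $U_i=\infty$ if no such $j$ exists.

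To compute $\operatorname{next}$, scan $j$ downwards. For each player, keep a stack of those of his indices $j'>j$ whose outcome he strictly prefers to the outcomes of all his indices between $j$ and $j'$. The index $\operatorname{next}(j)$, if it exists, lies on one of the two stacks. Both stacks are sorted by index and by preference, so two binary searches find it. Each index is pushed once and popped at most once. The total time is $O(h\log h)$.

**The values $\Phi(W_i)$.** Write $\Phi=\varphi_1\circ\dots\circ\varphi_q$ with $q=O(\ell)$, where each $\varphi_r$ belongs to an edge or a swap of $Q$. Put $\Psi_r:=\varphi_1\circ\dots\circ\varphi_r$.

On integer pairs, we describe $\Psi_r$ by *breakpoints* in $\mathbb Z+\frac12$. They divide the range of $\delta=d-f$ into intervals, on each of which $\Psi_r$ is a rigid map. The description of $\Psi_r$ arises from that of $\Psi_{r-1}$ by the following two operations.

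* Composing with $y\mapsto(a,b)*y$ on the right moves each breakpoint $\delta_0$ to $a-b-\delta_0$. This covers the edges.
* The map $\Psi_{r-1}\circ\sigma_{a,b}$ agrees with $\Psi_{r-1}$ for $\delta<a+\frac12$, and with $y\mapsto\Psi_{r-1}((a,b)*y)$ for $\delta>a+\frac12$.

Each step at most doubles the number of intervals. Moreover, the absolute value of every breakpoint is at most $\frac12$ plus the total cost of the edges and swaps of $Q$. This total is $O(nC)$, because the swaps use disjoint branches and visit each vertex at most twice. So there are never more than $\min\{2^q,O(nC)\}$ intervals.

We store the description as an AVL tree with the intervals as leaves, and allow subtrees to be shared. Its height is $O(\mu)$, where $\mu:=\min\{n,\log(nC)\}$. Every pointer, including the one to the root, carries a rigid map. To evaluate a pair, we descend from the root, apply the map of each pointer we follow, and branch by comparing the current $d-f$ with the key of the node. The pair that arrives at a leaf is the result. This takes $O(\mu)$ time.

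A rigid map acts on $\delta$ as $\delta\mapsto\pm\delta+\text{const}$. It can therefore be pushed through a node in constant time. We copy the node, adjust its key, exchange its children if the sign is negative, and compose the map into both outgoing pointers. Hence the usual split and join operations of AVL trees work in $O(\mu)$ time. They copy the nodes they touch, so earlier versions remain intact.

An edge changes only the pointer to the root. A swap needs two splits at $a+\frac12$ and one join. Building the tree for $\Phi$ and evaluating all $\Phi(W_i)$ thus takes $O(\ell\mu)$ time. Every stored map is a composition of a subsequence of the rigid maps of the edges and swaps, so all stored numbers have size $O(nC)$.

The lengths of all cycles add up to $O(n)$, and $\log n=O(\mu)$. The value of the game is $M_1(s)$. The spe-path is recovered by following the minimizing choices, which requires recomputing only a constant number of sweeps per cycle. We have shown:

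**Theorem 7.** *On undirected cactus graphs with costs in $\{1,\dots,C\}$, the spe-path can be computed deterministically with $O(n\min\{n,\log(nC)\})$ operations, where costs are only added, subtracted and compared. For polynomially bounded $C$ this is $O(n\log n)$ time on a word RAM.*

Together with Theorem 5 this gives:

**Corollary 8.** *For $C\ge n^2$, the worst-case number of operations needed to decide Shortest Path Game on undirected cactus graphs with costs in $\{1,\dots,C\}$ is $\Theta(n\min\{n,\log C\})$, among deterministic algorithms that only add, subtract and compare costs.*

### 4.4 More general models and some observations

The proof of Theorem 4 places no bound on the integers it uses. Long numbers cannot be avoided, since by Theorem 7 a quadratic lower bound requires costs of $\Omega(n)$ bits. For linear decision trees, Theorem 5 with $C=2^n$ shows that this many bits also suffice.

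Theorems 4 and 5 do not apply to machines that round or extract bits at unit cost. For the word RAM we have only the conditional bound of Theorem 6. It remains open whether fast matrix multiplication actually lowers the cubic bit complexity for $n$-bit costs, and whether costs bounded by a constant allow linear time.

## References

[1] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

[2] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proceedings of the 15th ACM Symposium on Theory of Computing*, pages 80–86, 1983.

[3] H. Bodlaender. Complexity of path-forming games. *Theoretical Computer Science*, 110:215–245, 1993.

[4] P. Cui, Y. Liu, and D.P. Woodruff. Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time. arXiv:2611.06717, 2026.

[5] A. Darmann, U. Pferschy, and J. Schauer. The Shortest Connection Game. arXiv:1511.07847, 2015.

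[6] A. Darmann, U. Pferschy, and J. Schauer. On the Shortest Path Game. *Discrete Applied Mathematics*, 217:3–18, 2017. Extended version: arXiv:1506.00462.

[7] D. Dobkin and R.J. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. *Journal of Computer and System Sciences*, 16:413–417, 1978.

[8] D. Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. *Discrete & Computational Geometry*, 21:329–344, 1999.

[9] D. Grigoriev and M. Karpinski. Randomized $\Omega(n^2)$ lower bound for knapsack. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, 1997.

[10] D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky. A lower bound for randomized algebraic decision trees. In *Proceedings of the 28th ACM Symposium on Theory of Computing*, 1996.

[11] W. Rytter. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theoretical Computer Science*, 302:211–222, 2003.

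[12] A.C. Yao. Lower bounds for algebraic computation trees with integer inputs. *SIAM Journal on Computing*, 20:655–668, 1991.
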